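\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Short Proofs for Network Utility Maximization in Adversarial Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Modiano studied networks with a fixed number of queues and bounded rates and utilities, whose dynamics are set by an adversary for $T$ slots. They showed that sublinear utility regret and sublinear queue length can be guaranteed together in all such networks exactly when the budget $V_T$ on the peak backlog of the offline optimum is $o(T)$, and they gave rates for two algorithms. We give a short, self-contained proof of this result, including the rates and the version for window-constrained adversaries. For the Drift-plus-Penalty algorithm with parameter $V$, the proof is a single one-slot inequality for the distance between the algorithm's queues and those of the optimum. It also improves their bounds, to $O(T(1+V_T)/V)$ regret and $O(\sqrt{T(1+V_T+V)})$ queue length. For the Tracking Algorithm, which needs a finite set of network events, one counting argument covers both adversary models.
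\end{abstract}

\section{Introduction}
When traffic and channels are chosen by an adversary, a network need not have a steady state, and a controller has to be judged on a finite sample path. Liang and Modiano \cite{LM} compare the controller with an ``oracle'' that sees all $T$ slots in advance and collects the largest utility consistent with emptying the queues by the end. The controller's shortfall is its \emph{utility regret}, and it is traded against the total queue length left at time $T$.

Their main theorem says when both quantities can be kept sublinear in $T$, and at what rates. Suppose that the oracle's service covers its arrivals in every window of $W$ slots or, more generally, that its total backlog never exceeds $V_T$. Then the condition is $W=o(T)$ or $V_T=o(T)$, respectively, and both the Drift-plus-Penalty algorithm and the Tracking Algorithm succeed under it.

The proof in \cite{LM} treats windows first. It then handles $V_T$ by imposing artificial windows and controlling the resulting error. This paper shows that Drift-plus-Penalty needs no windows, provided that its queues are measured from the oracle's queues instead of from the origin. The analysis of the Tracking Algorithm reduces to counting the slots in which it has nothing to replay.

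\subsection{Main Results}
The main theorem is stated in \cite{LM} in parts, as Theorems 1--7 and Corollaries 1--2. We prove all the parts, for the same algorithms and under the same numbers, and the proofs use no outside result. Throughout, the number of queues is fixed, and rates and utilities are bounded.

\vspace{1mm}
\noindent $\bullet$ Drift-plus-Penalty with parameter $V>0$ has regret $O(T(1+V_T)/V)$ and queue length $O(\sqrt{T(1+V_T+V)})$. The proof expands one square and sums over time. The window model is the special case $V_T=O(W)$. This replaces the two multi-slot drift lemmas of \cite{LM}, the quadratic inequality for the peak backlog, and the optimization over the frame length. It is also sharper: for $V_T=\Theta(\sqrt T)$, a suitable $V$ makes both quantities $O(T^{5/6})$, where \cite{LM} gives $O(T^{11/12})$.

\vspace{1mm}
\noindent $\bullet$ For a fixed finite set of network events, the Tracking Algorithm keeps both quantities $O(W)$ in the window model, and $O(\sqrt{TV_T})$ in the $V_T$ model when $TV_T\ge1$. One count replaces the two families of debt queues in \cite{LM} and their frame-by-frame case analysis.

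\vspace{1mm}
\noindent $\bullet$ In a two-link network, any causal policy can be forced to incur regret or queue length of order at least $W$ (for $W\ge2$), or at least $V_T$. This construction is that of \cite{LM}, and we only shorten the accounting.

\vspace{1mm}
The statements in \cite{LM} tacitly exclude very small values of $W$ and $V_T$. Section \ref{sec:range} checks that we cover the whole range in which their proofs apply.

\subsection{Related Work}
Window constraints on an adversary come from Adversarial Queueing Theory \cite{AQT}. Andrews and Zhang \cite{AZ1,AZ2} carried them over to wireless channels and introduced the Tracking Algorithm. Drift-plus-Penalty \cite{NML} extends MaxWeight \cite{TE}, and Neely \cite{Neely} analyzed it on arbitrary sample paths against a benchmark with a finite lookahead window.

The closest work is \cite{LM}, from which we take the models, the general form of the Tracking Algorithm and the lower-bound example. That paper also notes that a window constraint implies $V_T=O(W)$, but its Drift-plus-Penalty bound for $V_T$ is too weak to return its bound for $W$. Later papers consider queue length regret \cite{LM2}, uncontrollable or unobservable nodes \cite{LM3,LiuM}, and bandit feedback \cite{DH}. We know of no later simplification of the proofs in \cite{LM}, so they are our point of comparison.

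Both of our arguments have precedents. Huang and Neely \cite{HN} study the squared distance from the backlog to a fixed Lagrange multiplier, and Zinkevich \cite{Zink} uses the squared distance to a moving comparator for projected gradient descent. Our step is to take the oracle's own backlog as the moving center. For tracking, \cite{LM} already observes that an action queue holds at most $W$ actions. We count instead the slots in which it is found empty, in the way that Joulani \emph{et al.} \cite{JGS} count the copies of a learner needed under delayed feedback.

\subsection{Organization of this Paper}
Section \ref{sec:model} sets up the model. Sections \ref{sec:W} and \ref{sec:VT} give the results for the two adversaries, and Section \ref{sec:conclusion} concludes. The complete proofs are in three appendices, each of which treats both adversaries.

\section{System Model}\label{sec:model}
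There are $N$ queues and $T$ slots, numbered $0,\dots,T-1$. In slot $t$ the controller sees a \emph{network event} $\omega_t\in\Omega$ and picks an action $\alpha_t\in\mathcal{D}_{\omega_t}$. A pair $(\alpha,\omega)$ determines arrivals $a_i(\alpha,\omega)\in[0,B]$ and offered service $b_i(\alpha,\omega)\in[0,B]$ at each queue $i$. It also determines a utility $U(\alpha,\omega)$, which lies in a fixed interval of length $\Delta$. A policy is \emph{causal} if $\alpha_t$ is determined by $\omega_0,\dots,\omega_t$.

Write $\dd=\mathbf{a}-\mathbf{b}\in[-B,B]^N$ for the net input, and put $\dd(t)=\dd(\alpha_t,\omega_t)$ and $u(t)=U(\alpha_t,\omega_t)$. The queues obey
\[
\Q(0)=\mathbf{0},\qquad \Q(t+1)=[\Q(t)+\dd(t)]^+,
\]
with the positive part taken in each coordinate. If $s\le t$ is the last time with $Q_i(s)=0$, then no truncation occurs between $s$ and $t$. This gives the standard identity
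\begin{equation}\label{eq:busy}
Q_i(t)=\sum_{\tau=s}^{t-1}d_i(\tau).
\end{equation}

The offline problem asks that all arrivals depart within the horizon:
\[
\textbf{NUM:}\qquad \max_{\alpha_t\in\mathcal{D}_{\omega_t}}\ \sum_{t=0}^{T-1}u(t)\quad\text{s.t.}\quad \Q(T)=\mathbf{0}.
\]
An \emph{oracle} is an optimal solution, and its quantities carry a star.\footnote{In \cite{LM} the constraint is printed as $\sum_t a_i(t)\le\sum_t\min\{b_i(t),Q_i(t)\}$. This implies $\Q(T)=\mathbf{0}$, since $[Q+a-b]^+\le Q+a-\min\{b,Q\}$. Our upper bounds never use the oracle's optimality, so they hold under either form. The lower bounds, here as in \cite{LM}, let traffic depart in the slot in which it arrives.} As in \cite{LM}, the maxima that define the oracle and the algorithms are assumed to be attained.

The lower bounds use the \emph{two-link network}, where $N=2$ and $B=1$. An event lists offered traffic $A_1,A_2\in[0,1]$ and channel rates $S_1,S_2\in[0,1]$. The controller admits $a_i\in[0,A_i]$ and serves at most one link. A served link has $b_i=S_i$, and an unserved one has $b_i=0$. The utility is $U_1(a_1)+U_2(a_2)$, where $U_1,U_2:[0,1]\to\mathbb{R}$ are any functions that satisfy, for some $c>0$,
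\[
U_i(y)-U_i(x)\ge c\,(y-x)\quad\text{whenever } x\le y.
\]

\subsection{Asymptotic Notations}
Constants in $O(\cdot)$ may depend on $N$, $B$ and $\Delta$ and, for the Tracking Algorithm only, on $|\Omega|$. They never depend on $T$, $W$, $V_T$ or $V$. A quantity is \emph{sublinear} if it has an upper bound that is $o(T)$.

\subsection{Performance Metrics}
A policy is measured by its total queue length $\sum_iQ_i(T)$ and by the following quantity.
\begin{definition}[Utility Regret]
On a given sequence of events, the utility regret of a policy is
\[
\R_T=\sum_{t=0}^{T-1}\big(u^*(t)-u(t)\big).
\]
\end{definition}
\noindent A policy that leaves a backlog may have negative regret, but always $\R_T\ge-\Delta T$. Against an unrestricted adversary, one of the two metrics can be forced to grow linearly.
\begin{theorem}\label{thm:impossible}
Let $T\ge2$. In the two-link network, every causal policy has $\R_T+c\sum_iQ_i(T)\ge cT/6$ on some sequence of events.
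\end{theorem}
\begin{proof}
Take $W=T$ in Theorem \ref{thm:lower-W} below.
\end{proof}

\section{$W$-Constrained Adversary Model}\label{sec:W}
\begin{definition}[$W$-Constrained Dynamics]
Let $W\in\{1,\dots,T\}$. A sequence of events is $W$-constrained if it has an oracle with $\sum_{\tau\in I}d^*_i(\tau)\le0$ for every queue $i$ and every set $I$ of $W$ consecutive slots.
\end{definition}

\subsection{Lower Bound on the Tradeoffs}
\begin{theorem}\label{thm:lower-W}
Let $2\le W\le T$. In the two-link network, every causal policy has
\[
\R_T+c\sum_iQ_i(T)\ge cW/6
\]
on some $W$-constrained sequence.
\end{theorem}
\begin{proof}
The adversary loads both links and then shuts down the one that received less service. Appendix \ref{ap:lower} gives the argument in full.
\end{proof}

\subsection{Algorithm Performance in $W$-Constrained Networks}
\subsubsection{Drift-plus-Penalty Algorithm}
Given $V>0$, this algorithm plays any
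\begin{equation}\label{eq:dpp}
\alpha_t\in\arg\max_{\alpha\in\mathcal{D}_{\omega_t}}\big\{VU(\alpha,\omega_t)-\Q(t)\cdot\dd(\alpha,\omega_t)\big\}.
\end{equation}
\begin{theorem}\label{thm:dpp-W}
On every $W$-constrained sequence, Drift-plus-Penalty with parameter $V>0$ satisfies
\[
\R_T=O\Big(\frac{TW}{V}\Big),\quad \sum_iQ_i(T)=O\Big(\sqrt{T(W+V)}\Big).
\]
\end{theorem}
\begin{proof}
The oracle's backlog is $O(W)$, so this is a case of Theorem \ref{thm:dpp-V}. Both are proved in Appendix \ref{ap:dpp}.
\end{proof}

If $W=o(T)$, then $V=\sqrt{TW}$ makes both bounds sublinear. Otherwise, the lower bound of Theorem \ref{thm:lower-W} is linear along a sequence of horizons. This proves the following.
\begin{corollary}
Every network admits a causal policy with sublinear regret and sublinear queue length on all $W$-constrained sequences if and only if $W=o(T)$. The policy may depend on $T$ and $W$.
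\end{corollary}

\subsubsection{Tracking Algorithm}
Let $\Omega$ be finite. The algorithm has an integer frame length $W\ge1$ and a slack $\sigma\ge0$. It cuts time into consecutive frames of $W$ slots, the last of which may be incomplete. It keeps one \emph{action queue}, initially empty, for each $\omega\in\Omega$.
\begin{itemize}
\item (\emph{Replay}) In slot $t$, remove the first action from the action queue of $\omega_t$ and play it. If that queue is empty, play any action in $\mathcal{D}_{\omega_t}$.
\item (\emph{Plan}) At the end of each complete frame $F$, choose $\hat\alpha_\tau\in\mathcal{D}_{\omega_\tau}$ for $\tau\in F$ to solve
\begin{equation}\label{eq:plan}
\begin{split}
\max\quad&\sum_{\tau\in F}U(\hat\alpha_\tau,\omega_\tau)\\
\text{s.t.}\quad&\sum_{\tau\in F}d_i(\hat\alpha_\tau,\omega_\tau)\le\sigma,\quad\forall i,
\end{split}
\end{equation}
and append each $\hat\alpha_\tau$ to the action queue of $\omega_\tau$.
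\end{itemize}
\begin{theorem}\label{thm:track-W}
Let $\Omega$ be finite. On every $W$-constrained sequence, the Tracking Algorithm with frame length $W$ and $\sigma=0$ satisfies
\[
\R_T=O(W),\qquad \sum_iQ_i(T)=O(W).
\]
\end{theorem}
\begin{proof}
With at most $|\Omega|W$ exceptions, the actions played are a rearrangement of the actions planned. Appendix \ref{ap:track} proves this and derives the bounds.
\end{proof}

By Theorem \ref{thm:lower-W}, whose proof uses only three events, the order $W$ is optimal. The bounds do not depend on what is played when an action queue is empty, so the idle action assumed in the analysis of \cite{LM} is not needed.

\section{$V_T$-Constrained Adversary Model}\label{sec:VT}
\begin{definition}[$V_T$-Constrained Dynamics]
Let $V_T\in[0,NBT]$. A sequence of events is $V_T$-constrained if it has an oracle with $\sum_iQ^*_i(t)\le V_T$ for all $t\le T$.
\end{definition}

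\subsection{Lower Bound on the Tradeoffs}
\begin{theorem}\label{thm:lower-V}
Let $T\ge2$ and $V_T\in[0,2T]$. In the two-link network, every causal policy has
\[
\R_T+c\sum_iQ_i(T)\ge cV_T/16
\]
on some $V_T$-constrained sequence.
\end{theorem}
\begin{proof}
The construction for Theorem \ref{thm:lower-W} applies with a different burst size, which is specified in Appendix \ref{ap:lower}.
\end{proof}

\subsection{Algorithm Performance in $V_T$-Constrained Networks}
\subsubsection{Drift-plus-Penalty Algorithm}
The rule \eqref{eq:dpp} is used without change.
\begin{theorem}\label{thm:dpp-V}
On every $V_T$-constrained sequence, Drift-plus-Penalty with parameter $V>0$ satisfies
\begin{align*}
\R_T&\le\frac{2B(V_T+NB)\,T}{V},\\
\sum_iQ_i(T)&\le\sqrt{NT\big(4B(V_T+NB)+2\Delta V\big)}.
\end{align*}
\end{theorem}
\begin{proof}
We bound the one-slot change of $\|\Q(t)-\Q^*(t)\|^2$ and sum over $t$. The computation is in Appendix \ref{ap:dpp}.
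\end{proof}

Two consequences follow. First, Theorem 6 of \cite{LM} asserts
\begin{equation}\label{eq:old}
\begin{split}
\R_T&=O\Big(\frac{V_T^{2/3}T^{4/3}}{V}+\frac{V_T^{1/3}T^{7/6}}{V^{1/2}}\Big),\\
\sum_iQ_i(T)&=O\big(V_T^{1/3}T^{2/3}+T^{1/2}V^{1/2}\big).
\end{split}
\end{equation}
For $T^{-1/2}\le V_T\le NBT$ we have $1+V_T=O(V_T^{2/3}T^{1/3})$. In this range Theorem \ref{thm:dpp-V} therefore implies \eqref{eq:old} for every $V>0$, even with the second regret term deleted.

Second, the choice $V=T^{1/3}(1+V_T)^{2/3}$ makes both the regret and the queue length $O(T^{2/3}(1+V_T)^{1/3})$. Together with Theorem \ref{thm:lower-V}, this proves the following.
\begin{corollary}
Every network admits a causal policy with sublinear regret and sublinear queue length on all $V_T$-constrained sequences if and only if $V_T=o(T)$. The policy may depend on $T$ and $V_T$.
\end{corollary}

\subsubsection{Tracking Algorithm}
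The slack in \eqref{eq:plan} now absorbs the oracle's backlog. The parameters are those of \cite{LM}, with the frame length rounded up.
\begin{theorem}\label{thm:track-V}
Let $\Omega$ be finite and $TV_T\ge1$. On every $V_T$-constrained sequence, the Tracking Algorithm with $W=\lceil\sqrt{TV_T}\,\rceil$ and $\sigma=V_T$ satisfies
\[
\R_T=O\big(\sqrt{TV_T}\big),\qquad \sum_iQ_i(T)=O\big(\sqrt{TV_T}\big).
\]
\end{theorem}
\begin{proof}
Appendix \ref{ap:track} bounds the regret by $O(W)$ and the queue length by $O(W+\sigma T/W)$.
\end{proof}

\subsection{Discussions}\label{sec:range}
We have imposed three lower limits on the parameters: $W\ge2$ in Theorem \ref{thm:lower-W}, $TV_T\ge1$ in Theorem \ref{thm:track-V}, and $V_T\ge T^{-1/2}$ when deducing \eqref{eq:old}. All three are implicit in \cite{LM}. Its lower bound takes $W$ even, and its two upper bounds for $V_T$ use frames of $\sqrt{TV_T}$ and $\Theta(V_T^{2/3}T^{1/3})$ slots, which must contain at least one slot. Replacing $T^{-1/2}$ by a constant multiple changes only the constants in \eqref{eq:old}.

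In fact, \eqref{eq:old} is false for $V_T=o(T^{-1/2})$. Take one queue with $b=1$ and actions $a=0,1,2$ of utilities $0,2,3$. The utility is at most $1+a$, and feasibility forces $\sum_ta(t)\le T$. Hence always playing $a=1$ is optimal, and it creates no backlog. With $V=1/4$, rule \eqref{eq:dpp} alternates between $a=2$ and $a=0$. Its regret is $T/2$ for even $T$, whereas \eqref{eq:old} would give $o(T)$. Theorem \ref{thm:dpp-V} itself holds down to $V_T=0$.

\section{Conclusions}\label{sec:conclusion}
The tradeoffs of Liang and Modiano follow from a two-link example, a one-slot inequality and a count. Centering the potential at the oracle's backlog removes the frames from the analysis of Drift-plus-Penalty and improves its guarantee against the $V_T$-constrained adversary. We have not addressed the gap between Theorems \ref{thm:lower-V} and \ref{thm:track-V}, which \cite{LM} poses as an open problem.

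\appendices
\section{Proof of Theorems \ref{thm:lower-W} and \ref{thm:lower-V}}\label{ap:lower}
Fix an integer $m\in[1,T/2]$ and a rate $\rho\in[0,1]$. In the first $m$ slots, set $A_1=A_2=S_1=S_2=\rho$. Some link $j$ is served in at most $m/2$ of these slots, and by causality later events cannot change this. From slot $m$ on, offer no traffic, set $S_j=0$, and keep the other channel at rate $\rho$.

Consider admitting everything, serving $j$ for the first $m$ slots, and serving the other link afterwards. Queue $j$ has net input $0$ throughout. The other queue has net input $\rho$ for $m$ slots and $-\rho$ thereafter, so it peaks at $\rho m$ and is empty from time $2m$ on. This schedule is feasible and has the largest possible utility in every slot, so it is an oracle.

The causal policy delivers at most half of the $\rho m$ units offered to link $j$. Each remaining unit is either rejected, which adds at least $c$ to the regret, or still queued at time $T$. Hence
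\[
\R_T+c\sum_iQ_i(T)\ge c\rho m/2.
\]

For Theorem \ref{thm:lower-W}, take $\rho=1$ and $m=\lfloor W/2\rfloor\ge W/3$. At most half of any window lies in the first $m$ slots, so the sequence is $W$-constrained.

For Theorem \ref{thm:lower-V}, we need $\rho m\le V_T$. If $V_T\ge1$, take $\rho=1$ and $m=\lfloor\min\{V_T,T/2\}\rfloor\ge V_T/8$. Otherwise take $\rho=V_T$ and $m=1$. \hfill$\square$

\section{Proof of Theorems \ref{thm:dpp-W} and \ref{thm:dpp-V}}\label{ap:dpp}
Fix an oracle with $\sum_iQ_i^*(t)\le V_T$ for all $t$, and let
\[
\Phi(t)=\|\Q(t)-\Q^*(t)\|^2
\]
in the Euclidean norm. We omit the argument $t$ from $\Q$, $\dd$, $u$ and their starred versions. The oracle's action is a candidate in \eqref{eq:dpp}, so $\Q\cdot(\dd-\dd^*)\le V(u-u^*)$. Each coordinate of $\dd-\dd^*$ lies in $[-2B,2B]$, and taking positive parts does not increase distances. Therefore
\begin{align*}
&\Phi(t+1)\le\|\Q-\Q^*+\dd-\dd^*\|^2\\
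&\quad=\Phi(t)+2\Q\cdot(\dd-\dd^*)-2\Q^*\!\cdot(\dd-\dd^*)+\|\dd-\dd^*\|^2\\
&\quad\le\Phi(t)+2V(u-u^*)+4BV_T+4NB^2.
\end{align*}
Sum over $t$. Since $\Phi(0)=0$ and $\Q^*(T)=\mathbf{0}$,
\[
\|\Q(T)\|^2+2V\R_T\le4B(V_T+NB)\,T.
\]
Dropping the first term gives the regret bound of Theorem \ref{thm:dpp-V}. The queue bound follows from $\R_T\ge-\Delta T$ and $\sum_iQ_i(T)\le\sqrt N\,\|\Q(T)\|$.

For Theorem \ref{thm:dpp-W}, apply \eqref{eq:busy} to an oracle that satisfies the window constraint. The sum splits into windows of $W$ slots, each contributing at most $0$, and at most $W-1$ further slots. Thus $Q_i^*(t)\le B(W-1)$, and Theorem \ref{thm:dpp-V} applies with $V_T+NB=NBW$. \hfill$\square$

\section{Proof of Theorems \ref{thm:track-W} and \ref{thm:track-V}}\label{ap:track}
On each complete frame, the oracle's actions are feasible for \eqref{eq:plan}. In Theorem \ref{thm:track-W} this is the window constraint. In Theorem \ref{thm:track-V} it follows by summing $d_i^*(\tau)\le Q_i^*(\tau+1)-Q_i^*(\tau)$ over the frame. On an incomplete last frame, define $\hat\alpha_\tau=\alpha^*_\tau$ for the analysis only. Write $\hat u(\tau)$ and $\hat\dd(\tau)$ for the utility and net input of $(\hat\alpha_\tau,\omega_\tau)$. Optimality in \eqref{eq:plan} gives $\sum_\tau\hat u(\tau)\ge\sum_\tau u^*(\tau)$.

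\begin{lemma}\label{lm:count}
For every $t\le T$, the lists $(\alpha_\tau,\omega_\tau)_{\tau<t}$ and $(\hat\alpha_\tau,\omega_\tau)_{\tau<t}$ agree up to order after at most $|\Omega|W$ entries are deleted from each.
\end{lemma}
\begin{proof}
Call an elapsed slot a \emph{miss} if it found its action queue empty, and \emph{pending} if its planned action has not yet been replayed. Consider only the slots with a given event $\omega$. Each becomes pending as it elapses, and each one that is not a miss replays one earlier slot. So the number of misses always equals the number of pending slots. Just after a miss, all pending slots lie in the frame of that miss, since the action queue was empty. Hence there are never more than $W$ misses with event $\omega$.

Now match each slot that is not a miss with the slot that it replays. Only the misses remain in the first list, and only the pending slots remain in the second.
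\end{proof}

By Lemma \ref{lm:count} with $t=T$,
\[
\R_T\le\sum_{\tau=0}^{T-1}\big(\hat u(\tau)-u(\tau)\big)\le\Delta|\Omega|W.
\]
The lemma also gives $\big|\sum_{\tau<t}(d_i(\tau)-\hat d_i(\tau))\big|\le2B|\Omega|W$ for every $t$. Using this at both ends of the sum in \eqref{eq:busy},
\begin{align*}
Q_i(T)&\le4B|\Omega|W+\sum_{\tau=s}^{T-1}\hat d_i(\tau)\\
&\le4B|\Omega|W+\sigma T/W+2BW.
\end{align*}
The last step holds because the slots $s,\dots,T-1$ consist of at most $T/W$ complete frames, each contributing at most $\sigma$, and fewer than $2W$ other slots. Substituting the stated values of $W$ and $\sigma$ proves both theorems. \hfill$\square$

\end{document}
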